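# A Dimension-Free Characterization of the Rademacher Complexity of Two Dimensional Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two dimensional metric learning (2DML) compares matrix data through a pair of positive semidefinite matrices $U$ and $V$. Existing bounds on its Rademacher complexity scale with $\|U\|_{\mathsf F}\|V\|_{\mathsf F}$. We replace this product by a smaller quantity, the *hook norm*, which retains only the products of eigenvalues in which at least one index is at most the effective rank $r$ of the data. The gain can be of the order of the square root of the dimension. A truncation of the hook norm determines the worst-case complexity under arbitrary unitarily invariant norm constraints and rank constraints, at every sample size, up to a factor $O(\log 2r)$. For Frobenius constraints, and for metrics of bounded rank and spectral norm, we find the complexity up to absolute constants. For Frobenius constraints we also prove a matching lower bound for all learning algorithms.

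**Index Terms**—Two dimensional learning, metric learning, Rademacher complexity, effective rank, minimax lower bounds.

## 1 Introduction

Images, spectrograms and multichannel signals are naturally stored as $m\times n$ matrices. 2DML [13], [17] respects this format by assigning to a difference $\Delta=X-X'$ the squared distance
$$h_{U,V}(\Delta)=\operatorname{Tr}(\Delta^\top U\Delta V),$$
where $U\in\mathbb S_+^m$ and $V\in\mathbb S_+^n$ are positive semidefinite. Its generalization theory is due to Wu et al. [17]. Suppose that $\|U\|_{\mathsf F}\le\alpha$, $\|V\|_{\mathsf F}\le\beta$, $\|\Delta\|_{\mathsf F}\le\eta$ and $\|\Delta\|_2\le\mu$. Their main theorem bounds the Rademacher complexity on $N$ instances by
$$\frac{\alpha\beta}{\sqrt{\lfloor N/2\rfloor}}\min\Big\{\eta^2,\ \mu^2\sqrt{2\log(m^2+n^2)}\Big\}.\tag{1}$$

Known matrix inequalities [11], [14] already allow the dimensions inside the logarithm to be replaced by the effective rank $r\approx\eta^2/\mu^2$. Three issues remain after this refinement.

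1. The factor $\alpha\beta$ can itself be large. It equals $\sqrt{mn}$ for the Euclidean metric $U=I$, $V=I$.
2. Other regularizers, such as rank or spectral norm constraints, enter only through the Frobenius norms that they permit.
3. Without lower bounds, one cannot conclude that the analysis is tight, or that 2DML needs fewer examples than vectorization.

We address all three. First, we prove an upper bound in which the hook norm replaces $\alpha\beta$. For the Euclidean metric the hook norm is at most $\sqrt{r(m+n)}$. Second, we prove a converse for every class that is closed under deleting eigencomponents. Third, we obtain exact orders for the main examples, a separation from vectorized metric learning, and the minimax excess risk.

## 2 Two Dimensional Metric Learning

### 2.1 Problem Setup

Let $S=\{(X_l,y_l)\}_{l=1}^N$ be a sample with $N\ge2$. Put $k=\lfloor N/2\rfloor$, so that $2k\le N\le3k$, and let $\Delta_l=X_l-X_{k+l}$. A hypothesis class $\mathcal H$ is a nonempty bounded set of pairs $(U,V)\in\mathbb S_+^m\times\mathbb S_+^n$, identified with the functions $h_{U,V}$. Following [3], [17], its empirical Rademacher complexity is
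$$\hat{\mathfrak R}_S(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1k\sum_{l=1}^k\sigma_lh(\Delta_l),$$
where the $\sigma_l$ are independent uniform signs. Its expectation over an i.i.d. sample from $\mathcal D$ is $\mathfrak R_{\mathcal D}(\mathcal H)$.

Let $\mathcal L_S$ and $\mathcal L_{\mathcal D}$ be the empirical and expected pairwise losses. For a $\rho$-Lipschitz loss with values in $[0,B]$, [17, Theorem 1] gives, with probability at least $1-\delta$ and for all $h\in\mathcal H$,
$$\mathcal L_{\mathcal D}(h)\le\mathcal L_S(h)+2\rho\,\mathfrak R_{\mathcal D}(\mathcal H)+2B\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{2}$$
Each complexity upper bound below therefore yields a generalization bound.

For an integer $1\le r\le\min(m,n)$, define the norm
$$\|\Delta\|_{[r]}=\max\big\{\|\Delta\|_2,\ \|\Delta\|_{\mathsf F}/\sqrt r\big\}.$$
Let $\mathcal P(\mu,r)$ be the set of distributions under which $\|X-X'\|_{[r]}\le\mu$ almost surely. The assumptions of (1) place $\mathcal D$ in $\mathcal P(\mu,r)$ with $r=\min\{\lceil\eta^2/\mu^2\rceil,m,n\}$. The worst-case complexity is
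$$\mathfrak R^*(\mathcal H)=\sup_{\mathcal D\in\mathcal P(\mu,r)}\mathfrak R_{\mathcal D}(\mathcal H).$$
The remaining notation is listed in Table 1.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $u_i$, $v_j$ | Eigenvalues of $U$, $V$ in nonincreasing order, extended by zeros |
| $\lVert U\rVert_{(r)}$ | $(u_1^2+\dots+u_r^2)^{1/2}$ |
| $i\wedge j$, $i\vee j$, $z_+$ | Minimum, maximum, positive part |
| $\lesssim$, $\gtrsim$, $\asymp$ | Comparison up to absolute constants |

### 2.2 Theory

We start with the quantity that takes the place of $\alpha\beta$. The proofs appear in the supplementary material after the references.

**Definition 1 (Hook norm).** *The hook norm of $(U,V)$ and its truncation are given by*
$$\Gamma_r(U,V)^2=\sum_{i\wedge j\le r}u_i^2v_j^2,\qquad \Gamma_{r,N}(U,V)^2=\sum_{\substack{i\wedge j\le r\\ i\vee j\le N(i\wedge j)}}u_i^2v_j^2.$$
*Their suprema over $\mathcal H$ are denoted by $\Gamma_r(\mathcal H)$ and $\Gamma_{r,N}(\mathcal H)$.*

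**Remark 1.** The sum of the whole array $(u_i^2v_j^2)$ is $\|U\|_{\mathsf F}^2\|V\|_{\mathsf F}^2$. The hook norm uses only its first $r$ rows and first $r$ columns, so
$$\Gamma_r^2=\|U\|_{(r)}^2\|V\|_{\mathsf F}^2+\|U\|_{\mathsf F}^2\|V\|_{(r)}^2-\|U\|_{(r)}^2\|V\|_{(r)}^2.\tag{3}$$
We have $\Gamma_{r,N}\le\Gamma_r\le\|U\|_{\mathsf F}\|V\|_{\mathsf F}$, and $\Gamma_{r,N}=\Gamma_r$ when $N\ge m\vee n$.

**Theorem 1.** *For every class $\mathcal H$, every sample $S$ and every integer $1\le r\le m\wedge n$,*
$$\hat{\mathfrak R}_S(\mathcal H)\le5\,\Gamma_r(\mathcal H)\,\bar\mu^2\sqrt{\frac{\log2r}{k}},\qquad\text{where }\ \bar\mu^4=\frac1k\sum_{l=1}^k\|\Delta_l\|_{[r]}^4.\tag{4}$$
*The constant $5$ can be replaced by $2+o(1)$ as $r\to\infty$, uniformly in all other parameters.*

The choices $r=1$ and $r=m\wedge n$ imply the two bounds in (1) up to absolute constants. The leading constant $2$ agrees with that of (1) when $m=n=r$. Moreover, (4) requires only an empirical fourth moment of the data.

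To see the gain, let $m=n$ and $\|U\|_2,\|V\|_2\le1$. In units of $\mu^2/\sqrt k$, the bound (1) is of order $n\min\{r,\sqrt{\log 2n}\}$, and its known refinement is of order $n\sqrt{\log2r}$. Theorem 1 gives $\sqrt{nr\log2r}$, which is smaller by a factor $\sqrt{n/r}$.

For the converse we need a mild closure property.

**Definition 2 (Pruning).** *A class $\mathcal H$ is closed under pruning if each $(U,V)\in\mathcal H$ admits spectral decompositions of $U$ and $V$ such that deleting any set of rank-one terms from either decomposition leaves the pair in $\mathcal H$.*

This covers every class defined by upper bounds on ranks and on unitarily invariant norms, including constraints that couple $U$ and $V$. Our main result applies to all such classes.

**Theorem 2.** *If $\mathcal H$ is closed under pruning, then for all $m,n,N,r$ and $\mu$,*
$$\frac1{250}\,\frac{\mu^2\,\Gamma_{r,N}(\mathcal H)}{\sqrt k}\ \le\ \mathfrak R^*(\mathcal H)\ \le\ 41\log(2r)\,\frac{\mu^2\,\Gamma_{r,N}(\mathcal H)}{\sqrt k}.\tag{5}$$
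*The upper bound does not require closure under pruning. If $N\ge m\vee n$, then $41\log(2r)$ can be replaced by $5\sqrt{\log2r}$.*

The ratio of the two sides of (5) does not depend on the class, the dimensions or the sample size. For two basic families we remove the logarithmic gap as well. Let $\mathcal F_{\alpha,\beta}$ be the class with $\|U\|_{\mathsf F}\le\alpha$ and $\|V\|_{\mathsf F}\le\beta$. For $1\le s\le m\wedge n$, let $\mathcal B_s$ be the class in which $U$ and $V$ have rank at most $s$ and spectral norm at most $1$.

**Theorem 3.** *For all values of the parameters,*
$$\mathfrak R^*(\mathcal F_{\alpha,\beta})\asymp\alpha\beta\mu^2\min\Big\{1,\sqrt{\frac{\log2r}{N}}\Big\},\tag{6}$$
$$\mathfrak R^*(\mathcal B_s)\asymp\mu^2\min\Big\{r\wedge s,\ \sqrt{\frac{(r\wedge s)\,s\log2r}{N}}\Big\}.\tag{7}$$

Equation (7) quantifies the effect of rank control, which the algorithm of [17] enforces. For large $N$, the complexity grows linearly in $s$ up to $s=r$, and like $\sqrt s$ afterwards.

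**Remark 2.** For $N\ge m\vee n$, both sides of Theorem 2 are attained up to constants. The class $\mathcal B_1$ attains the upper bound by (7). The class with $U,V\in\{0,e_1e_1^\top\}$ has the same hook norm but contains only one nonzero function, so its complexity is at most $\mu^2/\sqrt k$.

Two-sided estimates allow a comparison with vectorization. Let $m=n$, and let $\mathcal V$ consist of the forms $\operatorname{vec}(\Delta)^\top M\operatorname{vec}(\Delta)$ with $0\preceq M\preceq I$. Both $\mathcal V$ and $\mathcal B_n$ have the Euclidean metric as their largest element, so they are on the same scale.

**Corollary 1.** *For $m=n$,*
$$\mathfrak R^*(\mathcal V)\asymp r\mu^2\min\Big\{1,\sqrt{\frac{n^2}N}\Big\},\qquad \mathfrak R^*(\mathcal B_n)\asymp r\mu^2\min\Big\{1,\sqrt{\frac{n\log2r}{rN}}\Big\}.$$

Thus the complexity starts to decay at $N\asymp n^2$ for vectorized metrics, and at $N\asymp(n/r)\log2r$ for 2DML.

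Finally, the rate (6) cannot be improved by another analysis or another algorithm. Put $c=\alpha\beta\mu^2$, and consider the contrastive loss, equal to $h$ on pairs with the same label and to $(c-h)_+$ on other pairs.

**Theorem 4.** *For the contrastive loss with two labels,*
$$\inf_{\hat h}\ \sup_{\mathcal D\in\mathcal P(\mu,r)}\Big[\mathbb E\,\mathcal L_{\mathcal D}(\hat h)-\inf_{h\in\mathcal F_{\alpha,\beta}}\mathcal L_{\mathcal D}(h)\Big]\asymp\alpha\beta\mu^2\min\Big\{1,\sqrt{\frac{\log2r}N}\Big\}.$$
*The outer infimum ranges over all algorithms that return a nonnegative function of pairs. Empirical risk minimization over $\mathcal F_{\alpha,\beta}$ attains this rate.*

We close the section by comparing with earlier work. For vector data, Rademacher bounds under several matrix norms appear in [3], [5], [8], and sample complexity lower bounds appear in [7], [16]. The closest result for matrix data is (1). The upper bound in (6) should be regarded as known: it follows by applying Minsker's inequality [11], or the type 2 property of Schatten classes [14], to $\sum_l\sigma_l\Delta_l\otimes\Delta_l$. That argument bounds an operator norm and then multiplies by $\alpha\beta$, so it does not give the hook norm. To our knowledge, Theorems 1 and 2, the rate (7), and the lower bounds for 2DML are new.

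The proof of Theorem 1 follows the PAC-Bayesian approach to suprema of Catoni [4], Zhivotovskiy [18] and, most closely, Aden-Ali [1]. The Gaussian smoothing of [1] would produce $\sqrt r$ here in place of $\sqrt{\log2r}$. We smooth with thermal states of harmonic oscillators instead, and use Lieb's theorem [10] as in Tropp [15]. Related uses of quantum states occur in the entropy bounds of Nayak [12] and of Kerenidis and de Wolf [9], and in Hastings's bosonic lifting of tensors [6]. Fock spaces are also used for matrix concentration in [2], where they represent the random coefficients. Here they represent the hypotheses.

## 3 Conclusion

The truncated hook norm governs the worst-case Rademacher complexity of 2DML for every class closed under pruning. For Frobenius balls and for metrics of bounded rank and spectral norm, the order is determined exactly. For a general class a gap remains. It is $O(\sqrt{\log2r})$ when $N\ge m\vee n$, and Remark 2 shows that no estimate in terms of the hook norm alone can reduce it. For smaller samples it is $O(\log2r)$, which we do not claim to be optimal.

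# Supplementary Material

## A Auxiliary Lemmas

**Lemma 1.** *If $\|\Delta\|_{[r]}\le\mu$, then*
$$\|\Delta V\Delta^\top\|_{\mathsf F}\le\mu^2\|V\|_{(r)},\qquad\|\Delta^\top U\Delta\|_{\mathsf F}\le\mu^2\|U\|_{(r)},\qquad0\le h_{U,V}(\Delta)\le\mu^2\|U\|_{(r)}\|V\|_{(r)},$$
*and*
$$h_{U,V}(\Delta)\le\mu^2\|U\|_2\|V\|_2\min\{r,\operatorname{rank}U,\operatorname{rank}V\}.\tag{8}$$

*Proof.* In an eigenbasis $(e_j)$ of $V$, we have $\|\Delta V\|_{\mathsf F}^2=\sum_jv_j^2\|\Delta e_j\|^2$. The weights $\|\Delta e_j\|^2$ are at most $\mu^2$ and sum to at most $r\mu^2$. Hence $\|\Delta V\|_{\mathsf F}\le\mu\|V\|_{(r)}$, and similarly $\|U\Delta\|_{\mathsf F}\le\mu\|U\|_{(r)}$. The first three claims follow from $\|\Delta\|_2\le\mu$ and
$$h_{U,V}(\Delta)=\langle U\Delta,\Delta V\rangle=\|U^{1/2}\Delta V^{1/2}\|_{\mathsf F}^2.$$
For (8), use $h_{U,V}(\Delta)\le\|U\|_2\sum_jv_j\|\Delta e_j\|^2$ and the symmetric inequality. ∎

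**Lemma 2.** *Let $A_1,\dots,A_k$ be real symmetric $d\times d$ matrices, let $\lambda,\nu>0$, and put $\Lambda=\log(1+1/\nu)$. Define*
$$Q_l(x)=\langle x,A_lx\rangle^2+(1+2\nu)\|A_lx\|^2+\nu(1+\nu)\|A_l\|_{\mathsf F}^2,$$
$$F(x)=\lambda\sum_l\sigma_l\langle x,A_lx\rangle-\frac{\lambda^2}2\sum_lQ_l(x)-\Lambda\|x\|^2.$$
*Then $Z_\lambda=\sup_{x\in\mathbb R^d}F(x)$ satisfies $\mathbb Ee^{Z_\lambda}\le1$. In particular, $\mathbb E(Z_\lambda)_+\le1/e$.*

*Proof. Step 1: the operators.* On Schwartz functions of $w\in\mathbb R^d$, let $a_j=w_j/2+\partial_j$ and $a_j^*=w_j/2-\partial_j$. The Hermite functions $\phi_\gamma$, $\gamma\in\mathbb Z_{\ge0}^d$, form an orthonormal basis of $L^2(\mathbb R^d)$ and satisfy
$$a_j\phi_\gamma=\sqrt{\gamma_j}\,\phi_{\gamma-e_j},\qquad a_j^*\phi_\gamma=\sqrt{\gamma_j+1}\,\phi_{\gamma+e_j}.$$
Let $p_\gamma=\prod_j\nu^{\gamma_j}(1+\nu)^{-\gamma_j-1}$. Under this probability law the $\gamma_j$ are independent, with mean $\nu$ and variance $\nu(1+\nu)$. Define the symmetric operators
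$$K_0=-\Lambda\sum_ja_j^*a_j-d\log(1+\nu),\qquad O_l=\sum_{i,j}(A_l)_{ij}a_i^*a_j-\nu\operatorname{Tr}A_l,$$
$$K=K_0+\lambda\sum_l\sigma_lO_l-\frac{\lambda^2}2\sum_lO_l^2.$$
Note that $K_0\phi_\gamma=(\log p_\gamma)\phi_\gamma$. All these operators preserve the finite-dimensional spaces $E_q=\operatorname{span}\{\phi_\gamma:\sum_j\gamma_j=q\}$. Hence $K$ has an orthonormal eigenbasis $(f_\iota)$ contained in $\bigcup_qE_q$, with eigenvalues $\zeta_\iota$. Write $\operatorname{Tr}e^K=\sum_\iota e^{\zeta_\iota}$.

*Step 2: $\mathbb E\operatorname{Tr}e^K\le1$.* By Lieb's theorem in the form [15, Corollary 3.3], a fixed symmetric matrix $H$ and a bounded random symmetric matrix $T$ satisfy
$$\mathbb E\operatorname{Tr}e^{H+T}\le\operatorname{Tr}\exp(H+\log\mathbb Ee^T).$$
On $E_q$ we have $\log\mathbb Ee^{\lambda\sigma_lO_l}=\log\cosh(\lambda O_l)\preceq\lambda^2O_l^2/2$. Integrate the signs one at a time and use the monotonicity of the trace exponential. This gives $\mathbb E\operatorname{Tr}_{E_q}e^K\le\operatorname{Tr}_{E_q}e^{K_0}$. Summing over $q$ yields $\mathbb E\operatorname{Tr}e^K\le\sum_\gamma p_\gamma=1$.

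*Step 3: translation.* Fix $x$, and let $W\phi(w)=\phi(w-2x)$. Then $W$ is unitary, preserves Schwartz functions, and satisfies $W^*a_jW=a_j+x_j$ and $W^*a_j^*W=a_j^*+x_j$. Put $\psi_\gamma=W\phi_\gamma$. We obtain
$$\langle\psi_\gamma,K_0\psi_\gamma\rangle=\log p_\gamma-\Lambda\|x\|^2.$$
Writing $A=A_l$, we also have
$$\begin{aligned}W^*O_lW\phi_\gamma={}&\Big(\langle x,Ax\rangle+\sum_jA_{jj}(\gamma_j-\nu)\Big)\phi_\gamma\\&+\sum_j(Ax)_j\big(\sqrt{\gamma_j}\,\phi_{\gamma-e_j}+\sqrt{\gamma_j+1}\,\phi_{\gamma+e_j}\big)\\&+\sum_{i\ne j}A_{ij}\sqrt{(\gamma_i+1)\gamma_j}\,\phi_{\gamma+e_i-e_j}.\end{aligned}$$
The basis vectors on the right are distinct. Averaging the coefficient of $\phi_\gamma$, and then the sum of the squared coefficients, gives
$$\sum_\gamma p_\gamma\langle\psi_\gamma,O_l\psi_\gamma\rangle=\langle x,A_lx\rangle,\qquad\sum_\gamma p_\gamma\|O_l\psi_\gamma\|^2=Q_l(x).$$
Thus, with $b_\gamma=\langle\psi_\gamma,K\psi_\gamma\rangle$, Jensen's inequality yields
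$$F(x)=\sum_\gamma p_\gamma(b_\gamma-\log p_\gamma)\le\log\sum_\gamma e^{b_\gamma}.$$
The averages converge absolutely, since the quantities averaged grow polynomially in $\gamma$.

*Step 4: removing $x$.* Since $K\psi_\gamma\in L^2$, Parseval's identity gives $b_\gamma=\sum_\iota\zeta_\iota\langle\psi_\gamma,f_\iota\rangle^2$. The $\psi_\gamma$ form an orthonormal basis, so Jensen's inequality gives
$$\sum_\gamma e^{b_\gamma}\le\sum_{\gamma,\iota}e^{\zeta_\iota}\langle\psi_\gamma,f_\iota\rangle^2=\operatorname{Tr}e^K.$$
The right side does not depend on $x$. Hence $e^{Z_\lambda}\le\operatorname{Tr}e^K$, and Step 2 applies. The last assertion follows from $z_+\le e^{z-1}$. ∎

**Lemma 3.** *Let $\mathcal H$ be a class of quadratic forms, and let $Y$ be a finitely supported random matrix with $\|Y\|_{[r]}\le1$. Let $f_1,\dots,f_D$ satisfy $f_j(Y)^2\le6k\,\mathbb Ef_j(Y)^2$ almost surely. Suppose that for each $\theta\in\{0,1\}^D$ some $h\in\mathcal H$ satisfies $h(Y)=\sum_j\theta_jf_j(Y)$ almost surely. Then*
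$$\mathfrak R^*(\mathcal H)\ge\frac{\mu^2}{44\sqrt k}\sum_j\big(\mathbb Ef_j(Y)^2\big)^{1/2}.$$

*Proof.* Let $X=\frac\mu2\varepsilon Y$, where $\varepsilon\in\{0,1\}$ is an independent fair bit. This distribution lies in $\mathcal P(\mu,r)$. Call the $l$-th pair active if exactly one of its two bits is $1$. This has probability $1/2$, and then $\Delta_l=\pm\frac\mu2Y^{(l)}$ for a copy $Y^{(l)}$ of $Y$.

Put $\xi_{lj}=f_j(Y^{(l)})$ for active pairs and $\xi_{lj}=0$ otherwise, and let $T_j=\sum_l\sigma_l\xi_{lj}$. Moving the expectation over the inactive signs inside the supremum can only decrease its value. Optimizing over $\theta$ then gives
$$k\,\mathfrak R^*(\mathcal H)\ge\frac{\mu^2}4\sum_j\mathbb E(T_j)_+.$$
Let $z=\mathbb ET_j^2=\frac k2\mathbb Ef_j(Y)^2$. Since $\xi_{lj}^2\le12z$, we have $\mathbb ET_j^4\le3z^2+\sum_l\mathbb E\xi_{lj}^4\le15z^2$. Hölder's inequality gives $z^3\le(\mathbb E|T_j|)^2\,\mathbb ET_j^4$, so $\mathbb E|T_j|\ge\sqrt{z/15}$. Finally, $\mathbb E(T_j)_+=\frac12\mathbb E|T_j|$ and $8\sqrt{30}<44$. ∎

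We say that $\mathcal H$ *shatters $D$ matrices with gap $c>0$* if there are $Y_1,\dots,Y_D$ with $\|Y_j\|_{[r]}\le1$ such that, for each $\theta\in\{0,1\}^D$, some $h\in\mathcal H$ satisfies $h(Y_j)=c\theta_j$ for all $j$. In that case, take $Y$ uniform on $D\wedge k$ of these matrices and $f_j(Y)=c\,\mathbf 1[Y=Y_j]$. Lemma 3 gives
$$\mathfrak R^*(\mathcal H)\ge\frac{c\mu^2}{44}\min\big\{1,\sqrt{D/k}\big\}.\tag{9}$$

## B Proof of Theorem 1

Define
$$\Xi=\sup_{U\ne0,\,V\ne0}\frac{\big(\sum_l\sigma_lh_{U,V}(\Delta_l)\big)_+}{\Gamma_r(U,V)}.$$
It suffices to prove
$$\mathbb E\,\Xi\le5\bar\mu^2\sqrt{k\log2r}.\tag{10}$$
The case $\bar\mu=0$ is trivial, so we rescale to $\bar\mu=1$. The numbers $\mu_l=\|\Delta_l\|_{[r]}$ then satisfy $\sum_l\mu_l^4=k$. By homogeneity we restrict the supremum to $\|U\|_{(r)}=\|V\|_{(r)}=1$. Put $\omega=\|U\|_{\mathsf F}^2+\|V\|_{\mathsf F}^2\ge2$. By (3), $\Gamma_r^2=\omega-1$.

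On $\mathbb R^{m\times m}\oplus\mathbb R^{n\times n}$, define the symmetric operators
$$A_l(U,V)=\tfrac12\big(\Delta_lV\Delta_l^\top,\ \Delta_l^\top U\Delta_l\big).$$
Their squared Frobenius norms are $\frac12\|\Delta_l\|_{\mathsf F}^4\le\frac12r^2\mu_l^4$. Fix $\tau>0$, and take $\nu=\tau^2/r^2$ and $x=\sqrt\tau\,(U,V)$. By Lemma 1,
$$0\le\langle x,A_lx\rangle=\tau h_{U,V}(\Delta_l)\le\tau\mu_l^2,\qquad\|A_lx\|^2\le\tfrac12\tau\mu_l^4.$$
Therefore
$$\sum_lQ_l(x)\le k\tau\kappa,\qquad\text{where }\ \kappa=\tau+\tfrac12+\nu+\tfrac12(1+\nu)\tau.$$
Since $\|x\|^2=\tau\omega$, the definition of $Z_\lambda$ gives, for every $\lambda>0$,
$$\sum_l\sigma_lh_{U,V}(\Delta_l)\le\frac{\lambda k\kappa}2+\frac{\Lambda\omega}\lambda+\frac{Z_\lambda}{\lambda\tau}.\tag{11}$$

Let $\mathcal T=\{2\cdot5^j:j\ge0\}$. Choose $t\in\mathcal T$ with $t\le\omega<5t$, and use $\lambda_t=\sqrt{2t\Lambda/(k\kappa)}$. We have
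$$8t\omega-(t+\omega)^2=4t^2+(\omega-t)(5t-\omega)\ge8t,$$
so $(t+\omega)^2\le8t\,\Gamma_r^2$. The first two terms of (11) thus sum to
$$\sqrt{\frac{k\kappa\Lambda}{2}}\ \frac{t+\omega}{\sqrt t}\le2\,\Gamma_r\sqrt{k\kappa\Lambda}.$$
Also $\Gamma_r^2\ge t/2$, so $\lambda_t\Gamma_r\ge t\sqrt{\Lambda/(k\kappa)}$. Dividing (11) by $\Gamma_r$ and taking the supremum yields
$$\Xi\le2\sqrt{k\kappa\Lambda}+\frac1\tau\sqrt{\frac{k\kappa}\Lambda}\sum_{t\in\mathcal T}\frac{(Z_{\lambda_t})_+}t.$$
By Lemma 2 and $\sum_{t\in\mathcal T}1/(et)=5/(8e)<1/4$,
$$\mathbb E\,\Xi\le\sqrt{k\kappa\Lambda}\,\Big(2+\frac1{4\tau\Lambda}\Big).$$

For $\tau=1/4$, we have $\kappa<1$ and $2.8\le\Lambda=\log(1+16r^2)\le4.1\log2r$. Since $(2+1/2.8)\sqrt{4.1}<5$, this proves (10). For $\tau=(\log r)^{-1/2}$ and $r\to\infty$, we have $\kappa\to1/2$, $\Lambda\sim2\log r$ and $\tau\Lambda\to\infty$. This gives the constant $2+o(1)$. ∎

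## C Proof of Theorem 2

The last assertion is Theorem 1 combined with Remark 1. It remains to prove (5).

### C.1 Upper Bound

Fix a sample with $\|\Delta_l\|_{[r]}\le\mu$ for all $l$, and a pair $(U,V)$. Let $a$ range over the powers of two $1,2,\dots,a_*$, where $a_*\le r<2a_*$. Let $G_a^2$ be the part of the sum $\Gamma_{r,N}(U,V)^2$ with $a/2<i\wedge j\le a$. These parts are disjoint, so
$$\sum_aG_a\le\sqrt{\log_22r}\ \Gamma_{r,N}(U,V).\tag{12}$$
Since $2k\le N$, the sum $G_a^2$ includes every $(i,j)$ with $a/2<i\le a$ and $a/2<j\le ka$. There are at least $a/2$ such $i$ and at least $ka/2$ such $j$. Hence
$$a\,u_a^2\sum_{j=a}^{ka}v_j^2\le2G_a^2,\qquad a\,u_av_{ka}\le\frac{2G_a}{\sqrt k}.\tag{13}$$
The same inequalities hold with $u$ and $v$ exchanged.

Partition the index pairs into rectangles. A level $a<a_*$ has the two rectangles $[a,2a)\times[a,\infty)$ and $[2a,\infty)\times[a,2a)$. Level $a_*$ has the single rectangle $[a_*,\infty)^2$. Split each rectangle of level $a$ into its *core*, the intersection with $[a,ka]^2$, and two remaining rectangles. One of these has $j>ka$ throughout, and the other has $i>ka$ throughout.

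Let $U_I$ and $V_J$ denote the parts of the spectral decompositions indexed by $I$ and $J$. Then $h_{U,V}$ is the sum of $h_{U_I,V_J}$ over all the resulting pieces $I\times J$.

Each level has at most four pieces that are not cores, and each satisfies $\min\{r,|I|,|J|\}\le2a$. By (8) and (13), on each of them
$$0\le h_{U_I,V_J}(\Delta_l)\le4\mu^2G_a/\sqrt k.$$

For $a<a_*$, each of the two cores has $\Gamma_r(U_I,V_J)\le\|U_I\|_{\mathsf F}\|V_J\|_{\mathsf F}\le\sqrt2\,G_a$, by (13). For $a=a_*$, (3) and (13) show that the single core has
$$\Gamma_r(U_I,V_J)^2\le r\,u_a^2\sum_{j=a}^{ka}v_j^2+r\,v_a^2\sum_{i=a}^{ka}u_i^2\le8G_a^2.$$
Adding all contributions gives
$$\frac1k\sum_l\sigma_lh_{U,V}(\Delta_l)\le\Big(\frac{\sqrt8\,\Xi}k+\frac{16\mu^2}{\sqrt k}\Big)\sum_aG_a.$$
Apply (12), take the supremum over $\mathcal H$, and use (10). The claim follows because
$$\sqrt{\log_22r}\,\big(5\sqrt8\sqrt{\log2r}+16\big)\le41\log2r.$$

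### C.2 Lower Bound

The idea is to let the data match eigenvectors of $U$ with eigenvectors of $V$ at random.

Fix $(U,V)\in\mathcal H$ with $\Gamma_{r,N}(U,V)>0$. The norm $\|\cdot\|_{[r]}$ is orthogonally invariant, so we may work in the eigenbases of Definition 2. Put $\tilde u_i=u_i$ for $i\le r$ and $\tilde u_i=0$ otherwise. For $1\le j\le n$, define
$$i_j=\lceil j/N\rceil,\qquad w_j=\sum_{i=i_j}^j\tilde u_i^2,\qquad g_j=v_j^2w_j,\qquad g=\sum_jg_j.$$
Then $g$ is the part of $\Gamma_{r,N}(U,V)^2$ with $i\le j$. After exchanging the roles of $U$ and $V$ if necessary, we have $g\ge\Gamma_{r,N}(U,V)^2/2$.

We first show that $p_j:=g_j/(8g)$ satisfies $p_j\le1/j$. Let $j'$ be an integer in $[3j/4,j]$. Since $i_j-1<j/2$, the indices $i_j,\dots,j'$ make up at least half of $i_j,\dots,j$. They carry the largest terms of $w_j$, and all of them occur in $w_{j'}$. Hence $w_{j'}\ge w_j/2$, and so $g_{j'}\ge g_j/2$. There are at least $j/4$ such $j'$, which gives $g\ge jg_j/8$.

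For $i\le r$ and $j\le n$, set
$$P_{ij}=\frac1{2N}\mathbf 1[i=i_j]+\frac{p_j}2\mathbf 1[i_j\le i\le j].$$
Each row sum is at most $\frac12+\frac1{16}$, and each column sum is at most $\frac1{2N}+\frac12$. For suitable nonnegative diagonal matrices $D_1$ and $D_2$, the matrix $\begin{pmatrix}P&D_1\\D_2&P^\top\end{pmatrix}$ is therefore doubly stochastic. By Birkhoff's theorem it is an average of permutation matrices. Their upper left blocks give a random $0$–$1$ matrix $Y$, with at most one $1$ in each row and column, such that $\mathbb EY=P$. Pad $Y$ with zero rows to size $m\times n$. Then $\|Y\|_{[r]}\le1$.

Let $f_j(Y)=v_j\sum_i\tilde u_iY_{ij}$. For $\theta\in\{0,1\}^n$, the pruned pair $(U,\operatorname{diag}(\theta_jv_j))$ lies in $\mathcal H$, and its value at $Y$ is $\sum_j\theta_jf_j(Y)$. Column $j$ of $Y$ has at most one nonzero entry, which lies in a row $i\ge i_j$. Hence
$$0\le f_j(Y)\le v_j\tilde u_{i_j},\qquad\mathbb Ef_j(Y)^2=\frac{v_j^2\tilde u_{i_j}^2}{2N}+\frac{g_j^2}{16g}.$$
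Since $N\le3k$, the first summand verifies the moment condition of Lemma 3. The second summand gives
$$\mathfrak R^*(\mathcal H)\ge\frac{\mu^2}{44\sqrt k}\sum_j\frac{g_j}{4\sqrt g}=\frac{\mu^2\sqrt g}{176\sqrt k}\ge\frac{\mu^2\,\Gamma_{r,N}(U,V)}{250\sqrt k}.$$
Taking the supremum over $\mathcal H$ completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 1

Put $q=r\wedge s$. We have $\Gamma_r(\mathcal F_{\alpha,\beta})\le\alpha\beta$ and $\Gamma_r(\mathcal B_s)^2\le2qs$. By Lemma 1, the functions in these classes are at most $\alpha\beta\mu^2$ and $q\mu^2$, respectively. Theorem 1 now gives both upper bounds.

For the lower bounds we use two constructions, padding all matrices with zeros as needed.

*Construction 1.* Let $D=\lfloor\log_2(\lfloor r/q\rfloor+1)\rfloor$. Assign disjoint blocks of $q$ coordinates to the nonzero $\theta\in\{0,1\}^D$. This uses at most $r$ coordinates. Let $\Pi_\theta$ be the projection onto block $\theta$, with $\Pi_0=0$, and let $Y_j=\sum_\theta\theta_j\Pi_\theta$. Then $\|Y_j\|_{[r]}\le1$ and $h_{\Pi_\theta,\Pi_\theta}(Y_j)=q\theta_j$. So $\mathcal B_s$ shatters $D\gtrsim\log(2r/q)$ matrices with gap $q$.

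*Construction 2.* This construction uses the two-query decoding of the Hadamard code. Suppose that $q\ge2$, and let $d=\lfloor\log_2q\rfloor$. Index at most $s$ coordinates by pairs $(b,z)$ with $1\le b\le\lfloor s/2^d\rfloor$ and $z\in\mathbb F_2^d$. For $j\le d$, let $Y_{b,j}$ map coordinate $(b,z)$ to $(b,z+e_j)$ for each $z$, and vanish on the other blocks. Then $\|Y_{b,j}\|_{[r]}\le1$.

Given vectors $\theta_b\in\mathbb F_2^d$, let $U$ project onto the coordinates with $\langle\theta_b,z\rangle=0$, and let $V$ project onto those with $\langle\theta_b,z\rangle=1$. Then $h_{U,V}(Y_{b,j})=2^{d-1}\theta_{b,j}$. So $\mathcal B_s$ shatters $\gtrsim(s/q)\log2q$ matrices with gap at least $q/4$. For $q=1$ the same conclusion follows by taking $Y_j=e_je_j^\top$ for $j\le s$, and $U=V=\operatorname{diag}(\theta)$.

If $r\le s$, use Construction 2. If $s<r$, use whichever construction shatters more matrices, noting that $\log(2r/q)+\log2q\ge\log2r$. In both cases $\mathcal B_s$ shatters $\gtrsim(s/q)\log2r$ matrices with gap at least $q/4$, and (9) gives the lower bound in (7). The lower bound in (6) follows from the case $s=1$, because $(\alpha U,\beta V)\in\mathcal F_{\alpha,\beta}$ whenever $(U,V)\in\mathcal B_1$. This proves Theorem 3. ∎

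In Corollary 1, the second estimate is (7) with $s=n$. Functions in $\mathcal V$ are at most $r\mu^2$, and $\|M\|_{\mathsf F}\le n$. The Cauchy–Schwarz inequality gives
$$\hat{\mathfrak R}_S(\mathcal V)\le\frac nk\Big(\sum_l\|\Delta_l\|_{\mathsf F}^4\Big)^{1/2}\le\frac{nr\mu^2}{\sqrt k}.$$

For the lower bound, let $d=\lfloor\log_2r\rfloor$. The $4^d$ signed permutation matrices $e_z\mapsto(-1)^{\langle b,z\rangle}e_{z+a}$, with $a,b\in\mathbb F_2^d$, are mutually orthogonal in the trace inner product. Place each of them in each of $\lfloor n/2^d\rfloor^2$ disjoint square blocks, one block at a time. This gives at least $n^2/4$ mutually orthogonal matrices with $\|Y\|_{[r]}\le1$ and $\|Y\|_{\mathsf F}^2=2^d>r/2$. Taking $M$ to be the projection onto the span of any subset shatters them with gap $2^d$. Now apply (9). ∎

## E Proof of Theorem 4

On $\mathcal F_{\alpha,\beta}$ the loss is $1$-Lipschitz with values in $[0,c]$. An empirical risk minimizer satisfies $\mathbb E\mathcal L_S(\hat h)\le\inf_h\mathcal L_{\mathcal D}(h)$. Integrating (2) bounds its expected excess risk by $2\mathfrak R^*(\mathcal F_{\alpha,\beta})+O(c/\sqrt N)$, and (6) gives the upper bound.

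The lower bound uses Assouad's method. Take Construction 1 with $q=1$, so that $D=\lfloor\log_2(r+1)\rfloor$, and set $\epsilon=\frac12\min\{1,\sqrt{D/N}\}$. For $\theta\in\{0,1\}^D$, define $\mathcal D_\theta$ as follows.

- With probability $1/2$, let $X=0$ and $y=0$.
- With probability $1/(2D)$ for each $j$, let $X=\mu Y_j$. The label is then $\theta_j$ with probability $(1+\epsilon)/2$, and $1-\theta_j$ otherwise.

All differences are diagonal with at most $r$ nonzero entries, each equal to $\pm\mu$. Hence $\mathcal D_\theta\in\mathcal P(\mu,r)$.

Put $Y_0=0$ and $\theta_0=0$. The function $h_\theta=h_{\alpha\Pi_\theta,\beta\Pi_\theta}$ belongs to $\mathcal F_{\alpha,\beta}$ and takes the value $c|\theta_j-\theta_{j'}|$ on the pair $(\mu Y_j,\mu Y_{j'})$. Let $\pi$ be the conditional probability that this pair has equal labels. Then $\pi>1/2$ if $\theta_j=\theta_{j'}$, and $\pi<1/2$ otherwise. The conditional loss $\pi t+(1-\pi)(c-t)_+$ is minimized over $t\ge0$ at $t=0$ in the first case and at $t=c$ in the second. Thus $h_\theta$ is optimal on every pair.

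The ordered pair $(\mu Y_j,0)$ has probability $1/(4D)$. On this pair, the value $t$ has conditional excess loss at least $\epsilon\,|t\wedge c-c\theta_j|$. With $\hat\theta_j=\mathbf 1[\hat h(\mu Y_j,0)>c/2]$, it follows that
$$\mathcal L_{\mathcal D_\theta}(\hat h)-\mathcal L_{\mathcal D_\theta}(h_\theta)\ge\frac{c\epsilon}{8D}\sum_{j=1}^D\mathbf 1[\hat\theta_j\ne\theta_j].$$

If $\theta$ and $\theta'$ differ in one coordinate, then
$$\mathrm{KL}\big(\mathcal D_\theta^N\,\|\,\mathcal D_{\theta'}^N\big)=\frac{N\epsilon}{2D}\log\frac{1+\epsilon}{1-\epsilon}\le\frac{2N\epsilon^2}D\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\theta$, each $\hat\theta_j$ is therefore wrong with probability at least $1/4$. Hence some $\theta$ gives expected excess risk at least $c\epsilon/32$. Since $D\asymp\log2r$, the theorem follows. ∎
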